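# The Effective Number of Clients in Federated Learning with Nearest Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging over $K$ clients is expected to divide the statistical error of federated learning (FL) by $K$. We ask how much $K$ clients are worth when each one uploads its weights rounded to the nearest grid point. For arbitrary finite datasets, we prove that FedAvg on a fine grid needs a cumulative learning rate exponential in $K$ to approach a stationary point, whenever the ratio of learning rate to quantization step is bounded. For strongly convex losses with Gaussian gradient noise, we determine the exact convergence exponent under logarithmically increasing precision. A schedule that gives error $\Theta(1/T)$ with one client gives $T^{-\alpha+o(1)}$ with $K$ clients, where $\alpha=e^{-\Theta(K)}$. Rescaling the schedule restores the $1/T$ rate, with $K$ replaced by an effective number of clients. When the update noise is $s$ quantization steps and $s$ is large, this number is asymptotic to $K/I_0(K/K_0)^2$ throughout the transition region. Here $I_0$ is the modified Bessel function and $K_0=\pi^2(s^2+1/12)e^{2\pi^2s^2}$. The best number of clients is therefore finite, about $1.066K_0$.

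## I. Introduction

In FedAvg [2], a server averages the models returned by $K$ clients in every round. Zheng, Shen and Chen [1] studied what happens when these models are quantized before upload. They proved that stochastic rounding (SR) preserves the $\mathcal O(1/T)$ rate if the bit-width grows logarithmically with time. Their bound improves as $K$ grows.

They also tested nearest rounding (NR), the usual rule in communication hardware, and found that more clients can make training worse. A footnote in their Section VI-B suggests that biased errors accumulate across clients, and leaves the matter open. Standard analyses do not explain the observation, because the bias of an average of $K$ identically distributed uploads does not depend on $K$, and its variance decreases.

We ask a quantitative question: *under NR, how many unquantized clients are $K$ clients worth, and which $K$ is best?* The answer comes from the periodicity of the rounding bias. The bias pulls the global model back and forth within each grid cell, and the model crosses from one cell to the next only through random fluctuations. Averaging over more clients suppresses these fluctuations and leaves the pull unchanged. Our contributions are the following.

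1. We prove an exponential slowdown for every finite dataset with smooth losses. The result allows non-i.i.d. data, non-convexity, local steps and partial participation. With learning rates of order $1/t$, the required number of rounds is doubly exponential in $K$ (Theorem 1).
2. Under Gaussian gradient noise and strong convexity, we find the exact convergence exponent in any dimension. We also bound the constant of the $1/T$ rate from below by an effective number of clients $K_{\rm eff}$. The bound is attained within a factor $9/8$ for isotropic Hessians (Theorem 2).
3. We prove that $K_{\rm eff}$ eventually decays exponentially in $K$ at every noise level, and we determine its asymptotic shape and its maximizer (Theorem 3). Consequently, keeping a linear speedup under NR takes $\frac12\log_2\ln K+\mathcal O(1)$ more bits per weight than under SR.

Section II reviews earlier work and Section III gives the model. Section IV analyzes convergence, Section V treats the choice of $K$, and Section VI concludes. The proofs are in the Appendices.

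## II. Related Works

Convergence results for quantized FedAvg generally assume an unbiased uplink quantizer [1], [3], [4]. The authors of [4] point out that their proof fails for deterministic rounding. Biased compressors can cause divergence [5], but that is a different effect from ours: in the setting of Theorem 2, the iterates converge to the true minimizer for every $K$. Diminishing returns from large cohorts without quantization are documented in [6].

For a single machine, it is well known that NR discards small updates and can stall. Li et al. [7] discuss this and give a Markov chain analysis of SR. Yun [8] models low precision by a factor that shrinks the step size, and Wang and Mahoney [9] study precision schedules for SR. We know of no earlier theorem on how the rate of weight averaging under NR deteriorates with the number of clients.

Several ideas below come from other fields. The view of noise as a dither, analyzed through Fourier series, goes back to Schuchman [10]. Lifson and Jackson [11] computed the effective diffusivity of a Brownian particle in a periodic potential, and the factor $I_0^{-2}$ is their formula for a cosine potential. Our task is to derive it for the discrete FedAvg recursion, with a relative error small enough to locate the global optimum in $K$. Makur, Mossel and Polyanskiy [12] show that iterated averages of noisy majority votes retain their initial state, by a concentration argument related to our proof of Theorem 1. We use the Poisson equation method of stochastic approximation [13]. The loss of the $1/T$ rate when a $1/t$ step size has too small a constant is classical; see [14].

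## III. System Model

There are $N$ clients with equally sized datasets and local losses $F_k:\mathbb R^d\to\mathbb R$. The objective is $F=\frac1N\sum_kF_k$. Let $R(x)=\lfloor x+1/2\rfloor$. In round $t$, the NR quantizer is $Q_t(\mathbf w)=\Delta_tR(\mathbf w/\Delta_t)$, applied to each coordinate. The step $\Delta_t$ is the reciprocal of the quantization gain of [1]. We assume that the range is wide enough to ignore overflow. Precision is added in whole bits, so $\Delta_{t+1}/\Delta_t\in\{1,\frac12,\frac14,\dots\}$.

A round has three steps.

1. **Download.** The server sends $\mathbf w_t$ without error to a uniformly random set $\mathcal S_t$ of $K$ clients.
2. **Local computation.** Client $k$ runs $E$ steps of stochastic gradient descent with learning rate $\eta_t$ and i.i.d. mini-batches, and obtains $\mathbf w_{t,E}^k$.
3. **Upload and aggregation.** The server computes
$$\mathbf w_{t+1}=\frac1K\sum_{k\in\mathcal S_t}Q_t(\mathbf w_{t,E}^k).\tag{1}$$

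We write $r_t=\eta_t/\Delta_t$. This ratio is bounded when the bit-width is fixed and the learning rate is non-increasing. It is also bounded under the logarithmic bit schedule of [1, Theorem 1]. The letters $c$ and $C$ denote positive constants that may change from line to line.

## IV. Convergence Analysis for FedAvg with Nearest Rounding

### A. Analysis for Arbitrary Datasets

**Assumption 1.** The datasets are finite, every per-sample loss has an $L$-Lipschitz gradient, and $\nabla F(\mathbf w^*)=0$.

Let $\mathbf U$ be the sum of $E$ mini-batch gradients of a uniformly chosen client, all evaluated at $\mathbf w^*$. It has mean zero and takes finitely many values.

**Theorem 1.** *Let Assumption 1 hold and fix $\bar r>0$. There are $c,C,\delta>0$, depending only on $d,L,E,\bar r$ and the law of $\mathbf U$, with the following property. Suppose that $\eta_t$ is non-increasing, $r_t\le\bar r$, $\Delta_0\le c$ and $\|\mathbf w_0-\mathbf w^*\|_\infty\ge4\delta$. Then, for all $K$ and $T$,*
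$$\mathbb P\Big(\min_{t\le T}\|\mathbf w_t-\mathbf w^*\|_\infty\le\delta\Big)\le Ce^{-cK}\sum_{t<T}\eta_t .$$

The proof is in Appendix A. Replicating the population does not change the law of $\mathbf U$, so $K$ can grow while the constants stay fixed. If $\eta_t=\mathcal O(1/t)$, reaching accuracy $\delta$ with probability $1/2$ takes $\exp(e^{\Omega(K)})$ rounds. The radius $\delta$ does not shrink as the grid is refined.

Theorem 1 does not show that a small $K$ performs better. For that comparison we turn to a model in which the rate can be found exactly.

### B. Analysis for Gaussian Gradient Noise

**Assumption 2.**

1. $F$ is $\mu$-strongly convex and $L$-smooth, and its Hessian is Lipschitz. Its minimizer is $\mathbf w^*$ and its minimum is $F^*$. The matrix $\mathbf H=\nabla^2F(\mathbf w^*)$ has smallest eigenvalue $\lambda$.
2. $E=1$, and the participating clients compute $\nabla F(\mathbf w_t)+\sigma\mathbf Z_{t,k}$, where $\sigma>0$ and the $\mathbf Z_{t,k}$ are i.i.d. standard Gaussian vectors.

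The second condition covers identical clients with Gaussian noise. It also covers fresh clients drawn from a population whose gradients differ by Gaussian shifts.

Training starts from any fixed point at a round $t_0\ge1$, and one bit is added whenever $t$ doubles:
$$\Delta_t=\beta2^{-j},\qquad \eta_t=\Delta_t\,r(t/2^j),\qquad 2^j\le t<2^{j+1}.\tag{2}$$
Here $\beta>0$ and $r:[1,2]\to(0,\infty)$ is Lipschitz. The choice $\beta r(u)=2/(\mu u)$ gives $\eta_t=2/(\mu t)$, the learning rate of [1] after a shift of time. The standard deviation of a local update, measured in quantization steps, is $s(u)=\sigma r(u)$.

If we freeze the gradient and the schedule, one coordinate of (1), in grid units, follows the chain
$$X_n=\frac1K\sum_{k=1}^KR(X_{n-1}+a+sZ_{n,k}),\qquad Z_{n,k}\sim\mathcal N(0,1)\text{ i.i.d.}\tag{3}$$
Let $v(a)=\lim X_n/n$ be its velocity, and let $D=\lim\operatorname{Var}(X_n)/n$ at $a=0$. We define the *mobility* and the *effective number of clients* by
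$$m(K,s)=v'(0),\qquad K_{\rm eff}(K,s)=\frac{s^2m^2}{D}.$$
Lemma 2 shows that both exist and are positive. Without rounding, they would equal $1$ and $K$.

**Theorem 2.** *Let Assumption 2 hold, use the schedule (2), and set*
$$\alpha=\frac{2\lambda\beta}{\ln2}\int_1^2r(u)\,m(K,s(u))\,du .$$

1. *We have $\mathbb E[F(\mathbf w_T)]-F^*=T^{-\min\{1,\alpha\}+o(1)}$. If $\alpha>1$, the error is $\Theta(1/T)$.*
2. *For every $\beta$,*
$$\liminf_{T\to\infty}T\big(\mathbb E[F(\mathbf w_T)]-F^*\big)\ge\frac{\sigma^2\operatorname{tr}(\mathbf H^{-1})}{2\max_uK_{\rm eff}(K,s(u))}.\tag{4}$$
3. *If $\mathbf H=\lambda\mathbf I$, $r$ is constant and $\lambda\beta rm=\ln2$, then the corresponding upper limit is at most $9/8$ times the right side of (4).*

The proof is in Appendix B. With $K$ in place of $K_{\rm eff}$, the right side of (4) is the classical efficient constant for $K$ unquantized clients. This justifies the name of $K_{\rm eff}$. Increasing $\beta$ can repair a small exponent, but it cannot overcome (4).

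## V. Choosing the Number of Clients

### A. The Effective Number of Clients

Let $I_0(z)=\int_0^1e^{z\cos2\pi x}dx$, and define
$$V=s^2+\tfrac1{12},\qquad K_0=\pi^2Ve^{2\pi^2s^2},\qquad z=K/K_0 .$$

**Theorem 3.**

1. *For all $K\ge1$ and $s>0$, we have $K_{\rm eff}\le\min\{K,\,CK^2e^{-z/22}\}$ with an absolute constant $C$. For $s$ in a compact subset of $(0,\infty)$, we have $e^{-CK}\le m\le Ce^{-cK}$, with constants depending on that subset.*
2. *As $s\to\infty$, uniformly over $1/s\le z\le s^3$,*
$$m=\frac{1+\mathcal O(e^{-s^2})}{I_0(z)^2},\qquad K_{\rm eff}=\frac{s^2}{V}\cdot\frac{K}{I_0(z)^2}\,\big(1+\mathcal O(e^{-s^2})\big).$$
3. *For every $s$, a finite $K$ maximizes $K_{\rm eff}$. Let $z_*\approx1.066$ be the positive root of $2zI_0'(z)=I_0(z)$. As $s\to\infty$, every maximizer is $(z_*+o(1))K_0$, and the maximum is asymptotic to $z_*I_0(z_*)^{-2}K_0\approx0.626K_0$.*

The proof is in Appendix C. Heuristically, the chain (3) at $a=0$ has drift close to $-\pi^{-1}e^{-2\pi^2s^2}\sin2\pi x$ and variance close to $V/K$ per round. It resembles a particle in a cosine potential whose temperature is proportional to $1/K$.

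The scale $K_0$ is very sensitive to precision. Its defining formula gives about $10$, $57$, $457$ and $4\times10^9$ at $s=0.3$, $0.4$, $0.5$ and $1$. These values only illustrate the formula, since Parts 2 and 3 are asymptotic in $s$.

**Corollary 1.** *Under Assumption 2, take $\eta_t=2/(\mu t)$ in (2) and suppose that $\min_us(u)\ge1/4$. With one client per round, the error is $\Theta(1/T)$. With $K$ clients and $K$ large, it is $T^{-\alpha+o(1)}$, where $\alpha=e^{-\Theta(K)}$.*

*Proof.* For $K=1$ we have $v(a)=\mathbb ER(a+sZ)$. The series (10) in Appendix C gives $m\ge1-2e^{-2\pi^2s^2}>1/4$, so $\alpha>\lambda/\mu\ge1$. For large $K$, apply Part 1 of Theorem 3. ∎

### B. Recovering the Linear Speedup

**Additional bits.** The infimum of those $s$ for which $K_{\rm eff}\ge K/2$ satisfies
$$s^2=(1+o(1))\frac{\ln K}{2\pi^2},\qquad K\to\infty .$$
For sufficiency, choose $s$ so that $z=1/2$ and use $I_0(1/2)^{-2}>1/2$. For necessity, fix $\epsilon>0$. If $2\pi^2s^2\le(1-\epsilon)\ln K$, then $z\ge K^{\epsilon/2}$ for large $K$, and Part 1 of Theorem 3 gives $K_{\rm eff}\to0$.

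Under SR, the same definitions give $m=1$ and $D\le(s^2+1/4)/K$, so $s=1/2$ suffices for every $K$. At a given learning rate, each added bit doubles $s$. NR therefore needs $\frac12\log_2\ln K+\mathcal O(1)$ bits per weight beyond this SR baseline.

**Differential transmission.** Suppose that clients apply NR to the weight differential, the alternative to weight transmission studied in [1]. The chain becomes $X_n=X_{n-1}+\frac1K\sum_kR(a+sZ_{n,k})$. Its mobility is $m(1,s)$ and its effective number of clients is $K\cdot K_{\rm eff}(1,s)$. The proof of Theorem 2 applies with $\chi=0$, so the speedup is linear for all $K$.

The server can obtain the same effect without changing the clients. It keeps $\mathbf w_t$ in full precision, as in BinaryConnect [15], and broadcasts $Q_t(\mathbf w_t)$. It then adds to $\mathbf w_t$ the average difference between the uploads and the broadcast. This is differential transmission with the gradient evaluated at distance $\mathcal O(1/t)$ from $\mathbf w_t$, a change absorbed by the error term in (6).

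## VI. Conclusions

When clients upload weights with nearest rounding, the noise that averaging removes is also the noise that moves the model across the grid. At a fixed ratio of learning rate to quantization step, additional clients help up to a finite number and then slow training exponentially. We proved the slowdown for arbitrary finite datasets. We determined the convergence exponent and the asymptotically optimal number of clients for Gaussian noise.

The exact results assume strong convexity and one local step, and they concern the last iterate. They provide a mechanism consistent with the experiments in [1], although we have not tested it on those networks. Skewed gradient noise, which can also move the limit point, is a natural next case.

## Appendix A: Proof of Theorem 1

### A. Notations

In this appendix, $\|\cdot\|$ is the maximum norm and $\mathbf w^*=0$. Let $A\ge1$ bound $\|\mathbf U\|$. A mini-batch can be drawn $E$ times in a row, so $A$ also bounds every mini-batch gradient at $0$. If $\eta_t\le1$, the Lipschitz condition gives
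$$\mathbf w_{t,E}^k=\mathbf w_t-\eta_t(\mathbf U_k+\mathbf e_k),\quad\|\mathbf e_k\|\le C(\|\mathbf w_t\|+\eta_t),\quad\|\mathbf w_{t+1}-\mathbf w_t\|\le C\Delta_t(1+\|\mathbf w_t\|).\tag{5}$$
Here $\mathbf U_k$ is the sum of the gradients at $0$ of the mini-batches used by client $k$.

### B. Lemma

**Lemma 1 (Barriers).** *Let $Y$ take finitely many values, with $\mathbb EY=0$ and $|Y|\le A$. There are $\gamma>0$ and a finite partition of $[0,\bar r]$ into intervals, each with an associated point $x_*$, such that*
$$\mathbb ER(x_*+rY+\gamma)\le x_*-\gamma$$
*for all $r$ in that interval. On the first interval $[0,r_0]$, where $r_0>0$, the inequality holds surely.*

*Proof.* Put $r_0=\min\{\bar r,1/(16A)\}$. On $[0,r_0]$, take $x_*=1/4$ and $\gamma\le1/16$. The rounded value is then always $0$.

For any $r$, the function $x\mapsto\mathbb ER(x+rY)-x$ has integral $r\mathbb EY=0$ over $[0,1]$. It is not zero almost everywhere, because its first term is a step function. Hence it equals $-3\gamma_r<0$ at some $x_0$. By monotonicity of $R$, the point $x_*=x_0-2\gamma_r$ works for every $\gamma\le\gamma_r$ and every $r'$ with $|r'-r|\le\gamma_r/A$. Compactness completes the proof. ∎

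### C. Proof of Theorem 1

Fix a coordinate $i$ and a sign. Put $x_t=\pm w_{t,i}/\Delta_t$ and apply Lemma 1 to $Y=\mp U_i$. Let $b_t$ be the smallest point of $x_*+\mathbb Z$ that is at least $x_t$, where $x_*$ belongs to the interval containing $r_t$. Call round $t$ *bad* if $\|\mathbf w_t\|\le3\delta$ and $\pm w_{t+1,i}/\Delta_t>b_t$.

Choose $\delta$ small, and then the bound on $\Delta_0$ small. By (5) and $-R(-y)\le R(y)$, whenever $\|\mathbf w_t\|\le3\delta$ the signed upload of client $k$ is at most $R(b_t+r_tY_k+\gamma)$ in grid units. These upper bounds lie in an interval of length $2\bar rA+1$. Their mean over a uniform client is at most $b_t-\gamma$.

Hoeffding's bound applies to their average. Indeed, if $M_k$ are their moment generating functions, Maclaurin's inequality gives $\mathbb E\prod_{k\in\mathcal S_t}M_k\le(\frac1N\sum_kM_k)^K$. A round is therefore bad with probability at most $e^{-cK}$, and it is never bad if $r_t\le r_0$. Thus $B=\sum_{t<T}\Delta_t\mathbf 1\{t\text{ is bad}\}$ satisfies
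$$\mathbb EB\le r_0^{-1}e^{-cK}\sum_{t<T}\eta_t .$$

Call a *stage* a maximal run of rounds in which $\Delta_t$ and the interval containing $r_t$ are both constant. Since $\eta_t$ is non-increasing, each value of $\Delta_t$ has at most $n$ stages, where $n$ is the number of intervals. Within a stage, and while $\|\mathbf w_t\|\le3\delta$, the barrier $b_t$ increases only in bad rounds, and then by at most $C$. During any stay in the $3\delta$-ball up to time $T$, the signed coordinate therefore increases by at most $2n\Delta_0+CB$.

For small $\Delta_0$, the last bound in (5) shows that every entry into the $3\delta$-ball lands outside the $2\delta$-ball. To reach the $\delta$-ball, one of the $2d$ signed coordinates must then increase by $\delta$ during a single stay. If $2n\Delta_0\le\delta/2$, this forces the corresponding $B$ to be at least $\delta/(2C)$. Markov's inequality and a union bound finish the proof. ∎

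## Appendix B: Proof of Theorem 2

### A. Notations

The chain (3) lives on $K^{-1}\mathbb Z$, and $P=P_{a,s}$ denotes its transition operator. Its *phase* $X_n\bmod1$ is a Markov chain on $K$ points. The phase has a strictly positive transition matrix, which is smooth in $(a,s)$ and $1$-periodic in $a$. Let $\nu_a$ be its stationary law.

The drift $\mathbb E_xX_1-x$ is periodic in $x$, so $v(a)$ is its mean under $\nu_a$. The Poisson equation for the phase gives a unique $1$-periodic function $\chi(\cdot\,;a,s)$ with $\chi(0)=0$ such that
$$h(x)=x+\chi(x)\quad\text{satisfies}\quad Ph=h+v(a).$$
The quantities $\chi$, $\nu_a$ and $v(a)-a$ are smooth in $(a,s)$ and $1$-periodic in $a$. So is $\mathcal V(x;a,s)=\operatorname{Var}_xh(X_1)$, which is positive and periodic in $x$. We write $|\cdot|$ for Euclidean length and $\|\cdot\|_p$ for the $L^p$ norm, with $p<\infty$.

### B. Lemma

**Lemma 2 (Properties of the chain).**

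1. *The function $h$ is non-decreasing, and $|\chi(x)-\chi(y)|\le1$. At $a=0$, $h$ is odd and $v=0$.*
2. *For $s$ in a compact subset of $(0,\infty)$, we have $v'(a)\ge e^{-CK}$ for all $a$.*
3. *At $a=0$ and with stationary phase, let $\zeta_n=h(X_n)-h(X_{n-1})$ and $S_n=s^{-1}\sum_kZ_{n,k}$. Then $D=\mathbb E\zeta_1^2$ and $m=\mathbb E[\zeta_1S_1]$.*

The proof is deferred to Appendix B-D.

### C. Proof of Theorem 2

Take $\mathbf w^*=0$. Constants may now depend on $K$, $F$ and the schedule. For large $t$, the exact gradient step contracts by $1-\mu\eta_t$, while noise and rounding contribute at most $C_p\eta_t$ in $L^p$. Hence $\|\mathbf w_t\|_p\le C_p$ and $\|\mathbf w_{t+1}-\mathbf w_t\|_p\le C_p/t$.

The grids are nested, so $\mathbf x_t=\mathbf w_t/\Delta_t$ lies in $K^{-1}\mathbb Z^d$ after the first round. Each coordinate takes one step of (3) with parameters $\mathbf a_t=-r_t\nabla F(\mathbf w_t)$ and $s_t=\sigma r_t$. Applying $\chi$ and $v$ to each coordinate, define
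$$\mathbf y_t=\mathbf w_t+\Delta_t\chi(\mathbf x_t;\mathbf a_t,s_t),\qquad\rho_t=t^{-2}+t^{-1}\mathbf 1\{t+1\text{ is a power of }2\}.$$
Then $|\mathbf y_t-\mathbf w_t|\le C/t$, and
$$\mathbf y_{t+1}=\mathbf y_t+\Delta_tv(-r_t\nabla F(\mathbf y_t))+\Delta_t\boldsymbol\zeta_{t+1}+\mathbf e_t,\qquad\|\mathbf e_t\|_p\le C_p\rho_t .\tag{6}$$
The $\boldsymbol\zeta_t$ are martingale differences with bounded moments of every order. Given the past, their coordinates are independent and have variances $\mathcal V$. The term $\mathbf e_t$ collects three errors: the change of $(\mathbf a_t,s_t)$ inside $\chi$, the replacement of $\mathbf w_t$ by $\mathbf y_t$ inside $v$, and the change of grid at powers of $2$.

Write $m_t=m(K,s_t)$. Since $|v(a)-ma|\le Ca^2$ and the Hessian is Lipschitz, we also have
$$\mathbf y_{t+1}=(\mathbf I-\eta_tm_t\mathbf H)\mathbf y_t+\Delta_t\boldsymbol\zeta_{t+1}+\mathbf e_t',\qquad\|\mathbf e'_t\|_p\le C_p\big(\rho_t+t^{-1}\|\mathbf y_t\|_{2p}^2\big).\tag{7}$$
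The sum of $\eta_tm_t$ over the $j$th dyadic block is $\beta\int_1^2rm\,du+\mathcal O(2^{-j})$. Thus, for each eigenvalue $\lambda'$ of $\mathbf H$ and all large $t\le T$,
$$\Pi^{\lambda'}_{t,T}:=\prod_{l=t}^{T-1}(1-\lambda'\eta_lm_l)=\Theta\big((t/T)^{\alpha\lambda'/(2\lambda)}\big).\tag{8}$$

**Step 1: Upper bound.** Start at a large time $t_1$ from a point with $|\mathbf y_{t_1}|\le2\delta$, where $t_1^{-1/4}\le\delta\le1$. We claim that, for all $p$ and all $0<\gamma<\min\{1,\alpha\}/2$,
$$\|\mathbf y_T\|_p\le C_{p,\gamma}\,\delta\,(t_1/T)^\gamma,\tag{9}$$
with constants independent of $\delta$ and $t_1$.

Let $G=F-F^*$. Lemma 2 gives $av(a)\ge ca^2$. By smoothness, strong convexity and (6), there is $c\in(0,1/4]$ such that
$$G(\mathbf y_{t+1})\le(1-c/t)G(\mathbf y_t)+\Delta_t\langle\nabla F(\mathbf y_t),\boldsymbol\zeta_{t+1}\rangle+e_t'',\qquad\|e''_t\|_p\le C_p\rho_t .$$
We unroll this recursion and apply Burkholder's inequality, in the form $\|\sum_t\xi_t\|_p\le C_p(\sum_t\|\xi_t\|_p^2)^{1/2}$ for martingale differences and $p\ge2$. The result is
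$$\|G(\mathbf y_T)\|_p\le C_p(\delta^2+t_1^{-1/2})(t_1/T)^c.$$
So (9) holds with $\gamma=c/2$ for all $p$.

Suppose that (9) holds for some $\gamma$ and all $p$, and let $0<\gamma'<\min\{\alpha/2,1/2,2\gamma\}$. Unrolling (7), with the products bounded by $C(t/T)^{\gamma'}$, gives
$$\|\mathbf y_T\|_p\le C(\delta+t_1^{-1/2}+\delta^2)(t_1/T)^{\gamma'}.$$
Finitely many repetitions prove (9).

With $\delta=1$, the same argument applies to the actual random value at time $t_1$, whose moments are all finite. This proves the upper bound $T^{-\min\{1,\alpha\}+o(1)}$.

**Step 2: Lower bound for $\alpha<1$.** Let $\mathbf u$ be a unit eigenvector for $\lambda$. Condition on $\mathbf w_{t_1}$ being a fixed point of $\Delta_{t_1-1}\mathbb Z^d$ within $C/t_1$ of $\delta\mathbf u$. This event has positive probability, because the noise has full support. Take expectations in (7) and use (8) and (9) with $\gamma\in(\alpha/4,\alpha/2)$. Conditionally on the event,
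$$\frac{\mathbb E\langle\mathbf u,\mathbf y_T\rangle}{\Pi^\lambda_{t_1,T}}\ge\delta-\frac C{t_1}-C\sum_{t\ge t_1}\Big(\rho_t+\frac{\delta^2}t\Big(\frac{t_1}t\Big)^{2\gamma}\Big)\Big(\frac t{t_1}\Big)^{\alpha/2}\ge\delta-\frac C{t_1}-C\delta^2 .$$
Choose $\delta$ small and then $t_1$ large, so that the right side is positive. It follows that $\mathbb E|\mathbf y_T|^2\ge cT^{-\alpha}$ without conditioning. Strong convexity gives Parts 1 and 2 in this case.

**Step 3: The case $\alpha\ge1$.** Unroll (7), and let $\mathbf M_T$ be the resulting weighted sum of the $\boldsymbol\zeta_t$. By (9) with $\gamma$ close to $1/2$, the norm $\|\mathbf y_T-\mathbf M_T\|_2$ is $\mathcal O(T^{-1/2})$ if $\alpha=1$ and $o(T^{-1/2})$ if $\alpha>1$. For $\alpha=1$, the bound $\mathcal V\ge c$ gives $\mathbb E|\mathbf M_T|^2\ge c(\ln T)/T$, which proves Parts 1 and 2.

Now let $\alpha>1$. Fix a unit eigenvector $\mathbf u$ with eigenvalue $\lambda'$, and put $c_t=(\Delta_t\Pi^{\lambda'}_{t+1,T})^2\le Ct^{-2}(t/T)^\alpha$. Then
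$$\mathbb E\langle\mathbf u,\mathbf M_T\rangle^2=\sum_iu_i^2\sum_tc_t\,\mathbb E\mathcal V(x_{t,i};a_{t,i},s_t).$$

We may replace $\mathcal V$ by its stationary mean. To see this, solve $\mathcal V-\nu_a(\mathcal V)=\psi-P\psi$ with $\psi$ periodic in $x$, bounded, and Lipschitz in $(a,s)$. Let $\psi_t$ be its value along the trajectory. The expectation of the left side at time $t$ is $\mathbb E\psi_t-\mathbb E\psi_{t+1}+\mathcal O(t\rho_t)$. Since $|c_{t+1}-c_t|\le Cc_tt\rho_t$, summation by parts bounds the total error by
$$C\Big(c_{t_1}+c_{T-1}+\sum_tc_tt\rho_t\Big)=\mathcal O(T^{-\min\{\alpha,2\}}\ln T)=o(1/T).$$
Moreover, $\nu_a(\mathcal V)=D+\mathcal O(|a|)$ and $\mathbb E|\mathbf a_t|\to0$. With $b_t=\lambda'\eta_tm_t\Pi^{\lambda'}_{t+1,T}$, we obtain
$$\mathbb E\langle\mathbf u,\mathbf M_T\rangle^2=\frac{\sigma^2}{\lambda'^2}\sum_t\frac{b_t^2}{K_{\rm eff}(K,s_t)}+o(1/T).$$

The sum $\sum_tb_t=1-\Pi^{\lambda'}_{t_1,T}$ tends to $1$. Hence $\sum_tb_t^2\ge(1-o(1))/T$ by the Cauchy–Schwarz inequality, while (8) gives $\sum_tb_t^2=\mathcal O(1/T)$. By (9) with $\gamma>1/3$, we have $\mathbb EG(\mathbf w_T)=\frac12\mathbb E\langle\mathbf y_T,\mathbf H\mathbf y_T\rangle+o(1/T)$. Summing over an eigenbasis proves Parts 1 and 2.

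In Part 3, $\alpha=2$ and $\lambda\eta_tm_t=2^{-j}\ln2$ on block $j$. Therefore $b_t=(1+\mathcal O(1/t))\,A_T\,2^{t/2^j}$, where $A_T=\Theta(1/T)$ does not depend on $t$. For positive numbers within a factor $2$ of each other, the mean square is at most $9/8$ times the squared mean. Thus $T\sum_tb_t^2\le9/8+o(1)$. ∎

### D. Deferred Proof of Lemma 2

Since $\mathbb E_xX_n=h(x)+nv-\mathbb E_x\chi(X_n)$, we have $h(y)-h(x)=\lim_n(\mathbb E_yX_n-\mathbb E_xX_n)$. Two copies of (3) driven by the same noise preserve their order, so $h$ is non-decreasing. Together with $h(x+1)=h(x)+1$, this bounds the oscillation of $\chi$ by $1$. Symmetry of the noise gives the rest of Part 1.

By stationarity, $v(a')=\nu_{a'}(P_{a'}h_a-h_a)$ for every $a'$. The integrand is constant at $a'=a$, so
$$v'(a)=\nu_a\big(\partial_{a'}P_{a'}h_a|_{a'=a}\big).$$
Differentiating the Gaussian density gives $m=\mathbb E[\zeta_1S_1]$. At $a=0$, the process $h(X_n)$ is a martingale that stays within distance $1$ of $X_n$, which gives $D=\mathbb E\zeta_1^2$. This proves Part 3.

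For Part 2, summation by parts gives
$$\partial_{a'}P_{a'}h(x)=\sum_{y\in K^{-1}\mathbb Z}\big(h(y)-h(y-1/K)\big)\,\partial_{a'}\mathbb P_x(X_1\ge y).$$
All terms are nonnegative. Let $l=\lfloor x+a\rfloor$ and consider $y=l+i/K$ with $1\le i\le K$. Suppose that clients $2,\dots,i$ upload $l+1$ and clients $i+1,\dots,K$ upload $l$. Then $X_1\ge y$ exactly when the unrounded value of client $1$ is at least $l+1/2$. The derivative at $a'=a$ is therefore at least the probability of this configuration times the density of that value at $l+1/2$. This product is at least $e^{-CK}$. The $K$ corresponding increments of $h$ sum to $1$. ∎

## Appendix C: Proof of Theorem 3

### A. Notations

Throughout this appendix, $a=0$ and $\nu=\nu_0$. Put $\varepsilon=e^{-2\pi^2s^2}$ and $\theta^2=V/K$, so that $\varepsilon=\pi^2z\theta^2$. The Fourier series of the rounding error gives
$$\varphi(x):=\mathbb ER(x+sZ)=x+\sum_{n\ge1}\frac{(-1)^n\varepsilon^{n^2}}{\pi n}\sin2\pi nx.\tag{10}$$
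The function $\varphi$ is increasing. Each upload is a Gaussian variable plus an error in $[-\frac12,\frac12]$. The Cauchy–Schwarz inequality and Hoeffding's lemma therefore give
$$\mathbb E_xe^{\kappa(X_1-\varphi(x))}\le e^{3\theta^2\kappa^2},\qquad\kappa\in\mathbb R.\tag{11}$$

Lemmas 5 and 6 concern large $s$ and $1/s\le z\le s^3$. In this range, $A\lesssim B$ and $A=\tilde{\mathcal O}(B)$ both mean $|A|\le s^CB$ for an absolute constant $C$. Note that $\theta\lesssim e^{-\pi^2s^2}$. Define
$$\ell=\theta^{1/2},\qquad\omega=I_0(z)^{-2},\qquad q(x)=\frac{e^{-z\cos2\pi x}}{I_0(z)},\qquad g(x)=\int_0^xq(y)\,dy .$$
The function $q$ is even, periodic and increasing on $[0,\frac12]$. The function $g$ is odd and satisfies $g(x+1)=g(x)+1$. From $ce^z/\sqrt{1+z}\le I_0(z)\le e^z$ we get
$$e^{-2s^3}\le q(0)\le\omega\lesssim q(x)\lesssim1 .$$

### B. Lemmas

The proofs are deferred to Appendix C-D.

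**Lemma 3 (Mobility is controlled by diffusion).** *For all $K$ and $s$, we have $m\le3^{1/4}KD^{3/4}/s$.*

**Lemma 4 (Slow diffusion).** *There is an absolute constant $C$ such that $D\le Ce^{-z/11}$ whenever $z\ge C$.*

**Lemma 5 (Stationary moments).** *We have $Pg-g=\tilde{\mathcal O}(\theta^3q)$. Both $\nu(q)$ and $\nu(q^2)$ equal $\omega(1+\tilde{\mathcal O}(\theta))$.*

**Lemma 6 (Approximation of $h$).** *For every $x\in K^{-1}\mathbb Z$, we have $|h(x)-g(x)|\lesssim\ell q(x)$.*

### C. Proof of Theorem 3

**Part 1.** Lemma 2 and the Cauchy–Schwarz inequality give $m^2\le DK/s^2$, that is, $K_{\rm eff}\le K$. This also proves the second bound for bounded $z$. Lemma 3 gives $K_{\rm eff}\le\sqrt3K^2D^{1/2}$, so Lemma 4 handles large $z$. The bounds on $m$ follow from Lemmas 2, 3 and 4.

**Part 2.** Let the phase be stationary, put $\tilde\zeta_i=g(X_i)-Pg(X_{i-1})$, and let $Y=X_1-X_0$. By Taylor's formula and (11),
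$$\tilde\zeta_1=q(X_0)\big(Y-\mathbb E[Y\mid X_0]\big)+\xi,$$
where the conditional $L^2$ norm of $\xi$ is $\tilde{\mathcal O}(\theta^2q(X_0))$. The conditional variance of $Y$ is $\theta^2(1+\mathcal O(\varepsilon))$, as computed in (13) below. Also, $\mathbb E[YS_1\mid X_0]=\varphi'(X_0)=1+\mathcal O(\varepsilon)$ and $\|S_1\|_2\le2/\theta$. Lemma 5 now yields
$$\|\tilde\zeta_1\|_2=\theta\sqrt\omega\,(1+\tilde{\mathcal O}(\theta)),\qquad\mathbb E[\tilde\zeta_1S_1]=\omega(1+\tilde{\mathcal O}(\theta)).\tag{12}$$

To pass from $\tilde\zeta$ to $\zeta$, take $n=\lceil\theta^{-2}\rceil$ and define
$$\Gamma=\sum_{i=1}^n(\zeta_i-\tilde\zeta_i)=(h-g)(X_n)-(h-g)(X_0)+\sum_{i<n}(Pg-g)(X_i).$$
Lemmas 5 and 6 give $\|\Gamma\|_1\lesssim\ell\omega$ and $\|\Gamma\|_2\lesssim\ell\sqrt\omega$. Martingale differences are orthogonal, so
$$\|\zeta_1-\tilde\zeta_1\|_2=\|\Gamma\|_2/\sqrt n\lesssim\ell\theta\sqrt\omega.$$
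With (12), this gives $D=\theta^2\omega(1+\tilde{\mathcal O}(\ell))$.

Orthogonality also gives $\mathbb E[(\zeta_1-\tilde\zeta_1)S_1]=\mathbb E[\Gamma\bar S]$, where $\bar S=\frac1n\sum_{i\le n}S_i$ is centered Gaussian with variance at most $2$. Splitting at $|\bar S|=s^2$, we find
$$|\mathbb E[\Gamma\bar S]|\le s^2\|\Gamma\|_1+Ce^{-cs^4}\|\Gamma\|_2\lesssim\ell\omega,$$
because $\omega\ge e^{-2s^3}$. Hence $m=\omega(1+\tilde{\mathcal O}(\ell))$. Since $\tilde{\mathcal O}(\ell)=\mathcal O(e^{-s^2})$, both formulas follow.

**Part 3.** By Part 1, $K_{\rm eff}\to0$ as $K\to\infty$, so a maximizer exists. Let $s\to\infty$. For $z<1/s$, we have $K_{\rm eff}/K_0\le1/s$. For $z>s^3$, we have $K_{\rm eff}/K_0\le CK_0z^2e^{-z/22}$, which tends to zero uniformly because $K_0=e^{\mathcal O(s^2)}$.

In the remaining range, $K_{\rm eff}/K_0=zI_0(z)^{-2}(1+o(1))$ uniformly, and the possible values of $z$ have spacing $1/K_0\to0$. The function $\ln z-2\ln I_0(z)$ is strictly concave and tends to $-\infty$ at both ends of $(0,\infty)$. Its unique maximizer is $z_*$. ∎

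### D. Deferred Proofs of Lemmas

**Proof of Lemma 3.** Start at $x$, and let $\tau$ be the first return time of the phase. The displacement $J=X_\tau-x=h(X_\tau)-h(x)$ is an integer. Optional stopping and the cycle formula for a finite Markov chain give
$$\zeta_1=\mathbb E_x[J\mid X_1],\qquad\mathbb E_xJ^2=\mathbb E_x\sum_{n<\tau}\mathcal V(X_n)=\frac D{\nu(x)} .$$
Since $|J|\le J^2$, we have $\mathbb E_x|\zeta_1|\le D/\nu(x)$. Averaging over the $K$ phases gives $\|\zeta_1\|_1\le KD$ in stationarity. By Hölder's inequality,
$$m\le\|\zeta_1\|_{4/3}\|S_1\|_4\le\|\zeta_1\|_1^{1/2}\|\zeta_1\|_2^{1/2}\cdot\frac{3^{1/4}\sqrt K}{s}\le\frac{3^{1/4}KD^{3/4}}s .\qquad∎$$

**Proof of Lemma 4.** The function $y-R(y)-\frac1{2\pi}\sin2\pi y$ is $1$-periodic, odd almost everywhere, and nonnegative on $(0,\frac12)$. Gaussian smoothing acts on it as the heat flow on $(0,\frac12)$ with zero boundary values, which preserves nonnegativity. Hence
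$$x-\varphi(x)\ge\frac\varepsilon{2\pi}\sin2\pi x\ge\frac\varepsilon9\qquad\text{on }[\tfrac18,\tfrac38].$$
Take $\kappa=\varepsilon/(27\theta^2)=\pi^2z/27$. By (11) and monotonicity of $\varphi$, we have $\mathbb E_xe^{\kappa X_1}\le\max\{e^{\kappa x},e^{\kappa/8}\}$ for all $x\le\frac38$.

Start from $0$, and let $\tau$ be the exit time from $(-\frac38,\frac38)$. Induction gives $\mathbb Ee^{\kappa X_{l\wedge\tau}}\le(l+1)e^{\kappa/8}$. Set $n=\lfloor e^{\kappa/4}/16\rfloor$, which is at least $1$ for large $z$. By symmetry and Markov's inequality,
$$\mathbb P\big(|X_{l\wedge\tau}|\ge\tfrac38+y\big)\le\tfrac14e^{-\kappa y},\qquad l\le n,\quad y\ge0 .$$
In particular, $\mathbb P(\tau\le n)\le\frac14$ and $\|X_{l\wedge\tau}\|_2\le1$.

Let $A=\max_{l\le n}\|X_l\|_2$ for the chain started at $0$. From any other start $x$, comparison with the chains started at $\lfloor x\rfloor$ and $\lfloor x\rfloor+1$ gives $\|X_l-x\|_2\le A+1$. The strong Markov property at $\tau$ then gives $A\le1+\frac12(A+1)$, so $A\le3$. In stationarity,
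$$\sqrt{nD}=\|h(X_n)-h(X_0)\|_2\le A+2\le5.$$
The lemma follows because $\kappa/4\ge z/11$. ∎

**Proof of Lemma 5.** Let $Y=X_1-x$. The density of $sZ\bmod1$ is $1+\mathcal O(\varepsilon)$, so the rounding error has variance $\frac1{12}+\mathcal O(\varepsilon)$. Its covariance with $sZ$ is $s^2(\varphi'(x)-1)=\mathcal O(s^2\varepsilon)$. Together with (10), this gives
$$\mathbb E_xY=-\frac{\theta^2q'(x)}{2q(x)}+\mathcal O(\varepsilon^4),\qquad\operatorname{Var}_xY=\theta^2(1+\mathcal O(\varepsilon)).\tag{13}$$

Suppose that $f'=q\psi$, where $\psi,\psi',\psi''\lesssim1$. We expand $f(x+Y)$ to second order. The remainder is controlled by (11) and the bound $q(x+y)\le q(x)e^{2\pi z|y|}$, since $z\theta\to0$. We obtain
$$Pf-f=\theta^2q\,\big(\psi'/2+\tilde{\mathcal O}(\theta)\big).\tag{14}$$
The same estimate holds on $[0,1]$ for $\psi(x)=1-2x$. Taking $\psi=1$ proves the first claim.

Let $\tilde g(x)=\omega\int_0^x dy/q(y)$. It is odd and satisfies $\tilde g(x+1)=\tilde g(x)+1$. Both $\psi=x-\tilde g$ and $\psi=g-\tilde g$ are odd and periodic, and they satisfy the bounds required for (14). The corresponding functions $f$ are periodic, so $\nu(Pf-f)=0$. These two identities read
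$$\nu(q)-\omega=\tilde{\mathcal O}(\theta)\nu(q),\qquad\nu(q^2)-\omega=\tilde{\mathcal O}(\theta)\nu(q),$$
which proves the second claim. ∎

**Proof of Lemma 6.** The function $h-g$ is odd, periodic and bounded by $1$. It therefore suffices to consider $x\in(0,\frac12]$. Let $\tau$ be the exit time from $(0,1)$, which has finite mean, and define
$$\Lambda=\mathbb E_x\sum_{n<\tau}q(X_n)\ge q(0)\,\mathbb E_x\tau .$$

We first control the position at exit. By (11), any function with $|f(y)|\lesssim(1+|y|)^2$ satisfies
$$\mathbb E_x\big[|f(X_\tau)|;\ |X_\tau-X_{\tau-1}|>\ell\big]\lesssim e^{-c/\theta}\,\mathbb E_x\tau\le\theta^{10}\omega\Lambda.\tag{15}$$
If the last step is at most $\ell$, then $X_\tau$ lies within $\ell$ of an integer, where $q\le2\omega$.

Next we bound $\Lambda$. The function $W(y)=\int_0^y(1-2u)q(u)\,du$ vanishes at $0$ and $1$, and $W(x)\le q(x)$. By (14), $PW-W\le-\theta^2q/2$ on $[0,1]$. Optional stopping and (15) give
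$$\tfrac12\theta^2\Lambda\le W(x)-\mathbb E_xW(X_\tau)\le q(x)+\tilde{\mathcal O}(\ell\omega+\theta^{10}\Lambda).$$
Hence $\Lambda\lesssim q(x)/\theta^2$. The right side of (15) is then $\tilde{\mathcal O}(\theta^8\omega)$, and Lemma 5 gives
$$|\mathbb E_xg(X_\tau)-g(x)|\lesssim\theta^3\Lambda\lesssim\theta q(x).\tag{16}$$

Now suppose that $x\le\ell$. We have $h\le0$ on $(-\infty,0]$ and $h\le g+1\le2g$ on $[1,\infty)$. Therefore
$$0\le h(x)=\mathbb E_xh(X_\tau)\le2\,\mathbb E_xg(X_\tau)+2\,\mathbb E_x\max\{-g(X_\tau),0\}\lesssim\ell\omega,$$
by (15), (16) and $g(\ell)\le2\ell\omega$. It follows that $|h-g|\lesssim\ell\omega$ at all lattice points within $\ell$ of an integer.

Finally, for any $x\in(0,\frac12]$, this bound together with (15) and (16) gives
$$h(x)-g(x)=\mathbb E_x(h-g)(X_\tau)+\tilde{\mathcal O}(\theta q(x))=\tilde{\mathcal O}(\ell q(x)).\qquad∎$$
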